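# A Combinatorial Characterization of Domain Adaptation under Bounded Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unsupervised domain adaptation when the target distribution is at most $\beta$ times the source one. The target risk is then bounded by a trade-off between a target loss and a source loss weighted by $\beta$. We determine which such trade-offs can be learned: Adaptation is possible if and only if a combinatorial dimension $D$ is finite. For every class, about $\beta D$ source labels are necessary and sufficient to compete with the best trade-off at constant accuracy. The dimension can equal one when both losses have infinite VC dimension and empirical minimization fails. We also obtain, up to logarithms, the minimax risk as a function of both sample sizes, which measures what unlabeled target data are worth. Finally, we characterize the classes for which $\beta$ need not be known, and specialize the result to majority votes and linear classifiers.

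## 1. Introduction

In *domain adaptation*, labels come from a source distribution and predictions are evaluated on a target one. Most of the theory gives sufficient conditions for success (Mansour et al., 2009; Ben-David et al., 2010; see Redko et al., 2020, for a survey). Among these, the bound of Germain et al. (2016) asks different things of the two domains. A majority vote should be confident on the target, whereas on the source it should mainly avoid confident errors. A density ratio sets the exchange rate between the two demands.

This asymmetry is attractive, as one may believe in a margin or in clusters on the target without believing in them on the whole source. It is also dangerous. Ben-David & Urner (2012) showed that some assumptions about the target are useless, even with a density ratio of 2, because the learner cannot tell which source examples they concern. So which assumptions make adaptation possible? In supervised learning, the VC dimension answers the corresponding question.

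In this paper, we answer it for every assumption that specifies where the two domains may put their mass, the target labels being deterministic. The assumption may hold only approximately. Our results are the following.

1. Adaptation is possible exactly when the *adaptation dimension* $D$ is finite (Theorem 4). This dimension gives the label complexity of every class, up to logarithmic factors (Theorem 11).
2. With $n$ source labels, $m$ target points and source noise $\nu$, the minimax risk at dimension $D$ is, up to logarithmic factors,
$$\min\Big\{1,\ \beta\sqrt\delta,\ \beta\delta+\frac Dm\Big\},\qquad \delta=\nu+\frac Dn$$
(Theorem 12). Unlabeled target data thus save a quadratic factor in labels. Under noise, no number of source labels can replace them.
3. Germain et al. tune $\beta$ as a hyperparameter, and ask when this could be avoided. A second dimension characterizes the classes for which $\beta$ need not be known. For these classes, the target sample is not needed either (Theorem 13).

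Section 2 sets the notation and Section 3 recalls earlier results. Section 4 states the characterization, which Section 5 relates to other works. Section 6 gives the learners and their guarantees, and Section 7 the matching lower bounds. Section 8 treats unknown $\beta$, majority votes and linear classifiers.

## 2. Unsupervised Domain Adaptation Setting

Let $\mathcal S$ and $\mathcal T$ be the source and target distributions on $X\times Y$, where $Y=\{-1,1\}$. A learner receives $n\ge1$ examples drawn from $\mathcal S$ and $m\ge0$ unlabeled points drawn from $\mathcal T$, all independently. It may be randomized, and it outputs any classifier $f:X\to Y$. The target risk is $R_{\mathcal T}(f)=\mathcal T(f(x)\neq y)$. We assume measurability throughout; the lower bounds only use finite supports. The letters $c,c'$ denote positive absolute constants.

**Domains' divergence.** For $\beta\ge1$, let
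$$\eta_\beta=\sup_{A\subseteq X\times Y}\big[\mathcal T(A)-\beta\,\mathcal S(A)\big].$$
Thus $\eta_\beta=0$ means that $\mathcal T\le\beta\mathcal S$. In general, $\eta_\beta$ is the target mass that $\beta\mathcal S$ fails to cover.

**Hypotheses.** A *hypothesis* is a partial classifier $h:X\to Y\cup\{*\}$ together with a set $V_h\subseteq X\times Y$ of *tolerated* source examples. We only require that $(x,h(x))\in V_h$ whenever $h(x)\ne *$. The hypothesis asserts that the target is labeled by $h$ and that the source lives in $V_h$. Its two losses are
$$R_{\mathcal T}(h)=\mathcal T\big(h(x)\ne y\big),\qquad \mathrm e_{\mathcal S}(h)=\mathcal S\big((x,y)\notin V_h\big),$$
where an abstention $*$ counts as a target error. Prior knowledge is an arbitrary nonempty class $\mathcal H$ of hypotheses, and our benchmark is
$$\mathrm{opt}_\beta=\inf_{h\in\mathcal H}\big[R_{\mathcal T}(h)+\beta\,\mathrm e_{\mathcal S}(h)\big].$$
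The pair $(\mathcal S,\mathcal T)$ is *realizable* if both losses vanish for some $h\in\mathcal H$.

In the usual case, $h(x)=y$ implies $(x,-y)\notin V_h$. Then
$$R_{\mathcal T}(h)\le \mathcal T\big(h(x)=*\big)+\beta\,\mathrm e_{\mathcal S}(h)+\eta_\beta, \tag{1}$$
so $\mathrm{opt}_\beta$ is controlled by an unlabeled target loss and a labeled source loss. When we do not specify $V_h$, we mean $V_h=\{(x,y):h(x)\neq-y\}$.

## 3. Some Previous Domain Adaptation Results

The two results below delimit our question. Our proofs do not rely on them.

Given a posterior $\rho$ over voters $v:X\to Y$, write $M_\rho(x)=\mathbb E_{v\sim\rho}\,v(x)$. The *disagreement* and the *joint error* are
$$\mathrm d_{\mathcal T}(\rho)=\tfrac12\,\mathbb E_{\mathcal T}\big[1-M_\rho(x)^2\big],\qquad \mathrm e_{\mathcal S}(\rho)=\tfrac14\,\mathbb E_{\mathcal S}\big[(1-yM_\rho(x))^2\big].$$
Let $\beta_q$ be the $L^q(\mathcal S)$ norm of the density ratio, and $\eta$ the mass of the part of $\mathcal T$ singular to $\mathcal S$.

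**Theorem 1** (Germain et al., 2016). *For every $q\in(1,\infty]$ and every $\rho$,*
$$\mathbb E_{v\sim\rho}R_{\mathcal T}(v)\le\tfrac12\mathrm d_{\mathcal T}(\rho)+\beta_q\,\mathrm e_{\mathcal S}(\rho)^{1-1/q}+\eta .$$

Equation (1) is the zero-one counterpart of the case $q=\infty$. Germain et al. learn by minimizing the empirical version of their bound, which they justify by PAC-Bayesian control of both losses. In the other direction, the following hardness result is known.

**Theorem 2** (Ben-David & Urner, 2012). *Let $X$ be finite. Suppose that the domains share a labeling function, that $\mathcal T\le2\mathcal S$, and that one of the two constant classifiers has zero target risk. Reaching a small constant risk on all such pairs requires $n+m=\Omega(\sqrt{|X|})$.*

The classifiers here have VC dimension one. Hence the capacity of the classifiers does not decide whether adaptation is possible. We will see that the capacity of the losses does not decide it either.

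## 4. A Characterization of Domain Adaptation

**The adaptation dimension.** We consider finite families $(x_i)_{i\in I}$ of points, with repetitions allowed, and identify them with their index sets.

**Definition 3.** For $y\in Y$, a family $I$ is *$y$-shattered* if, for every $K\subseteq I$, some $h\in\mathcal H$ satisfies
$$h(x_i)=y\ \text{ for } i\in K,\qquad (x_i,-y)\in V_h\ \text{ for } i\in I\setminus K .$$
We write $\mathrm{vc}_y(I)$ for the largest size of a $y$-shattered subfamily of $I$. The *adaptation dimension* $D$ is the supremum of the sizes of the families that are both $(+1)$-shattered and $(-1)$-shattered.

In words, any part of a $y$-shattered family may be a target with label $y$, while the source gives label $-y$ to the rest. Subfamilies of $y$-shattered families are $y$-shattered.

**Theorem 4.** *For every class $\mathcal H$, the following are equivalent.*

*(a) $D<\infty$.*

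*(b) For every $\epsilon>0$, there are $n,m$ and a learner with $\mathbb E R_{\mathcal T}(f)\le\epsilon$ on all realizable pairs such that $\mathcal T\le2\mathcal S$.*

*(c) For every $\beta\ge1$ and $\epsilon>0$, there are $n$ and a learner using no target data with $\mathbb E R_{\mathcal T}(f)\le\epsilon$ on all realizable pairs such that $\mathcal T\le\beta\mathcal S$.*

*(d) For every $\beta\ge1$ and $\epsilon>0$, there are $n,m$ and a learner with $\mathbb E R_{\mathcal T}(f)\le12\,\mathrm{opt}_\beta+2\eta_\beta+\epsilon$ on all pairs.*

For necessity we use the hiding device behind Theorem 2. A *cloud* is a family of $2k$ indices, split uniformly at random into a positive half and a negative half. An index carries the label of its half.

Suppose that disjoint clouds are split independently. Draw each of $r$ observations by choosing a cloud and a half, independently of the splits, and then a uniform index in that half. The indices are distinct except with probability at most $r^2/k$. Given distinctness and all the choices of clouds and halves, they are, by symmetry, uniform among tuples of distinct indices from the chosen clouds. Thus, *up to $r^2/k$ in total variation, an index reveals only its cloud*. In lower bounds we may show indices to the learner, since they determine the points.

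*Proof of Theorem 4.* Theorems 9 and 10 below show that (a) implies (d) and (c). Each of these implies (b).

Suppose that $D=\infty$. Take as a cloud a family of size $2k$ shattered for both labels, and draw $\sigma\in Y$ uniformly. Let $\mathcal S$ be uniform on the labeled cloud, and $\mathcal T$ uniform on its half $K$ of label $\sigma$. Then $\mathcal T\le2\mathcal S$, and the pair is realizable because the cloud is $\sigma$-shattered. The sequence of source labels is independent of $\sigma$, which is the label of the test point. So any learner has average risk at least $\frac12-(n+m+1)^2/k$. As $k$ is arbitrary, (b) fails. ∎

**Meaningful classes.**

**(i)** If $V_h$ is the graph of $h$, then $D$ is the VC dimension of the (possibly partial) classifiers.

**(ii)** If each $h$ is constant on an arbitrary set and abstains elsewhere, then $D=|X|$. This is the situation of Theorem 2.

**(iii)** Let $x=(r,s)\in\mathbb R^2$ consist of a reliability $r$ and a score $s$. Let $\mathcal H$ contain all $h$ whose positive region is stable under increasing $r$ and $s$, and whose negative region is stable under increasing $r$ and decreasing $s$.

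Distinct points on a decreasing line are $(+1)$-shattered, and distinct points on an increasing line are $(-1)$-shattered. Both losses therefore have infinite VC dimension. Yet $D=1$. Indeed, take two points with $r\le r'$. If $s\le s'$, then $h(x)=1$ forces $h(x')=1$. If $s\ge s'$, then $h(x)=-1$ forces $h(x')=-1$.

Minimizing the empirical version of (1) can fail for this class. Let $\mathcal S=\mathcal T$ be uniform on an increasing segment, with all labels positive. Consider the smallest stable negative region containing the target sample, with abstention elsewhere. This hypothesis almost surely has no empirical loss, and it never predicts correctly. Theorem 4 therefore calls for another learning principle.

## 5. Comparison With Related Works

### 5.1. On the PAC-Bayesian bound

Germain et al. (2016) control the two losses uniformly over the class, as do Balcan & Blum (2010) for their compatibility model of semi-supervised learning. Example (iii) shows that this is not necessary. Our guarantees cover every learnable class. In exchange, they lose constant factors and do not provide an empirical certificate.

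Finite values of $q$ are covered through $\eta_\beta\le\eta+\beta_q^q\beta^{1-q}$. For a source term $\delta$, choosing $\beta=\max\{1,\beta_q\delta^{-1/q}\}$ gives $\beta\delta+\eta_\beta\le\delta+2\beta_q\delta^{1-1/q}+\eta$.

### 5.2. On partial concepts and comparative learning

Alon et al. (2021) characterize the learnability of partial classifiers when all examples fall where the classifier is defined. Here, most source examples may fall elsewhere, unmarked. Example (ii), which has VC dimension one in their sense, shows that this changes the answer.

The idea of measuring the sets shattered by two classes at once is due to Hu & Peale (2023). Their *mutual VC dimension* characterizes comparative learning, a problem with one distribution and two given classes, through a reduction to learning one partial class. Our $D$ is a mutual dimension of two classes extracted from $\mathcal H$, one per label. Our proof does not go through their reduction.

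### 5.3. On the value of target data

For VC classes under transfer-exponent conditions, unlabeled data do not improve minimax rates (Hanneke & Kpotufe, 2019). Ben-David et al. (2012) show that target data can be necessary for *proper* learners, and Göpfert et al. (2019) give rate improvements in semi-supervised learning for particular families of distributions. Dong et al. (2025) study the difficulty of adaptation on average over a known prior on tasks. Theorem 12 concerns unrestricted learners and gives the worst-case risk for all $(n,m)$.

Our source-only guarantees are related to specialists (Freund et al., 1997) and to multi-group learning (Tosh & Hsu, 2022; Ardeshir et al., 2026). There, the family of regions is finite or has finite VC dimension, which Theorems 10 and 13 do not require. The learner of Corollary 14 is close to the consistency rule of Ardeshir et al.

## 6. Generalization Guarantees

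The idea is as follows. A hypothesis that fits the source cannot wrongly predict $y$ on many target points, unless it could have overfitted there, that is, unless $\mathrm{vc}_y$ is large on those points. When two hypotheses contradict each other, a finite $D$ prevents both from having this excuse.

**Two combinatorial lemmas.** Sauer's lemma fails for partial classes (Alon et al., 2021). We replace it by a moment inequality, proved by counting shattered sets as in Pajor (1985).

Let $\mathcal F$ be a family of pairs $(P,Q)$ of subsets of a finite set $W$. It *shatters* $I\subseteq W$ if, for every $K\subseteq I$, some pair has $K\subseteq P$ and $I\setminus K\subseteq Q$. Let $\mathrm{sh}(\mathcal F)$ be the number of shattered sets.

**Lemma 5.** *If $Z$ is a uniformly random subset of $W$, then*
$$\mathbb E\max_{(P,Q)\in\mathcal F}\ (3/2)^{|Z\cap P|}\,(1/2)^{|W\setminus(Z\cup Q)|}\le\mathrm{sh}(\mathcal F).$$

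*Proof.* Both sides are taken to be $0$ for an empty family. We use induction on $|W|$, the case $W=\emptyset$ being clear. Fix $i\in W$. Let $\mathcal F'$, $\mathcal F_1$ and $\mathcal F_0$ be the traces on $W\setminus\{i\}$ of all pairs, of those with $i\in P$, and of those with $i\in Q$. Let $G$ be the maximum in the statement, and $G',G_1,G_0$ the corresponding maxima on $W\setminus\{i\}$. Note that $G_0,G_1\le G'$.

If $i\in Z$, then $G=\max\{G',\frac32G_1\}\le G'+\frac12G_1$. Otherwise, $G=\max\{\frac12G',G_0\}\le\frac12G'+\frac12G_0$. By induction,
$$\mathbb E\,G\le\tfrac34\,\mathrm{sh}(\mathcal F')+\tfrac14\big[\mathrm{sh}(\mathcal F_0)+\mathrm{sh}(\mathcal F_1)\big].$$
A set shattered by any of the three traces is shattered by $\mathcal F$. If $I$ is shattered by both $\mathcal F_0$ and $\mathcal F_1$, then $\mathcal F$ also shatters $I\cup\{i\}$. Hence $\mathrm{sh}(\mathcal F')$ and the bracket are each at most $\mathrm{sh}(\mathcal F)$. ∎

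**Lemma 6.** *Suppose that $D<\infty$. For every $y\in Y$ and integer $t\ge1$, every family $I$ has a partition $I_1\cup I_2$ with $\mathrm{vc}_y(I_1)<t$ and $\mathrm{vc}_{-y}(I_2)\le D|I_2|/t$.*

*Proof.* Remove disjoint $y$-shattered blocks of size $t$ as long as possible. Let $I_2$ be their union and $I_1$ the remainder. A $(-y)$-shattered family meets each of the $|I_2|/t$ blocks in at most $D$ indices. ∎

**Admissible labelings.** Fix $\beta\ge1$ and $\kappa\geq1$, and set
$$\Lambda=3\ln(6\kappa),\qquad\Gamma=2D\Lambda^2+3\Lambda .$$
For now, the two samples have independent Poisson sizes. The source sample has mean size $\beta\kappa$. The target sample $x_1,\dots,x_N$ has mean size $\kappa$ and hidden labels $y_1,\dots,y_N$. Let $L(h)$ be the number of source examples outside $V_h$.

We call $g\in(Y\cup\{*\})^N$ *admissible* if
$$|I|\le2L(h)+\Lambda\big(\mathrm{vc}_y(I)+1\big)\tag{2}$$
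for all $h\in\mathcal H$, all $y\in Y$ and all $I\subseteq\{i:h(x_i)=y,\ g_i=-y\}$. This property involves no target label. The labeling $(*,\dots,*)$ is always admissible.

**Lemma 7.** *There is a random labeling $g^\circ$, obtained from $(y_1,\dots,y_N)$ by replacing an expected number $\kappa\eta_\beta$ of labels by $*$, that is admissible with probability at least $1-1/\kappa$.*

*Proof.* Let $\mu=\min(\mathcal T,\beta\mathcal S)$, so that $\mathcal T-\mu$ has mass $\eta_\beta$. We generate the samples as follows. Draw a Poisson process of intensity $2\kappa\mu$, called the pool, and send each of its examples to the target or to the source by a fair coin. Then add independent Poisson processes of intensities $\kappa(\mathcal T-\mu)$ to the target and $\kappa(\beta\mathcal S-\mu)$ to the source, and order each sample at random. Let $g_i^\circ=y_i$ on the target points from the pool, and $g^\circ_i=*$ on the others.

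Fix $y\in Y$ and an integer $k\ge0$. Let $W$ index the pool examples of label $-y$. Let $\mathcal F$ contain, for each $h\in\mathcal H$, the pairs $(P,Q)$ with
$$P\subseteq\{i\in W:h(x_i)=y\},\quad\mathrm{vc}_y(P)\le k,\quad Q=\{i\in W:(x_i,-y)\in V_h\}.$$
This family does not depend on the coins. A set that it shatters is $y$-shattered and lies in some $P$, so it has size at most $k$. As $|W|$ is Poisson with mean at most $2\kappa$,
$$\mathbb E\,\mathrm{sh}(\mathcal F)\le\sum_{j\le k}\frac{(2\kappa)^j}{j!}\le(1+2\kappa)^k\le(3\kappa)^k .$$

Let $Z$ be the part of $W$ sent to the target. Suppose that $g^\circ$ violates (2) for this $y$, some $h$, and some $I$ with $\mathrm{vc}_y(I)=k$. Take $P=I\subseteq Z$, and note that $|W\setminus(Z\cup Q)|\le L(h)$. The maximum in Lemma 5 then exceeds
$$(3/2)^{2L(h)+\Lambda(k+1)}\,2^{-L(h)}\ge(6\kappa)^{k+1}.$$
By Markov's inequality, this has probability at most $2^{-k}/(6\kappa)$. We conclude by summing over $k$ and $y$. ∎

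The next lemma is the core of the analysis.

**Lemma 8.** *Suppose that $D<\infty$. Let $g,g'$ be admissible, $h,h'\in\mathcal H$ and $y\in Y$. Then $I=\{i:h(x_i)=g_i=y,\ h'(x_i)=g'_i=-y\}$ satisfies*
$$|I|\le2L(h)+4L(h')+\Gamma .$$

*Proof.* Apply Lemma 6 with $t=\lfloor2\Lambda D\rfloor+1$. The admissibility of $g'$, tested with $h$, gives $|I_1|\le2L(h)+\Lambda t$. The admissibility of $g$, tested with $h'$, gives
$$|I_2|\le2L(h')+\Lambda\big(D|I_2|/t+1\big)\le2L(h')+\tfrac12|I_2|+\Lambda .$$
Thus $|I_2|\le4L(h')+2\Lambda$. Finally, $\Lambda(t+2)\le\Gamma$. ∎

**From labelings to classifiers.** We use the standard leave-one-out conversion. Given a procedure that outputs labels $\hat y_1,\dots,\hat y_N$, let $f(x)$ be the label received by $x$ when it is inserted at a uniform position in the target sample. Three facts will be used repeatedly.

- Since $j\Pr(N=j)=\kappa\Pr(N=j-1)$, a fresh target example satisfies, for every set $A$,
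$$\Pr\big((x,y,f(x))\in A\big)=\tfrac1\kappa\,\mathbb E\,\#\{i:(x_i,y_i,\hat y_i)\in A\}.\tag{3}$$
- An event $F$ contributes at most $\mathbb E[N\mathbf 1_F]\le2\kappa\Pr(F)+1$ to this expected count. This follows from $(N-2\kappa)_+\le(N-\kappa)^2/(4\kappa)$.
- A learner with fixed sample sizes draws the Poisson sizes itself, and answers arbitrarily if either exceeds twice its mean. By Chebyshev's inequality, this adds at most $2/\kappa$ to (3).

**Adaptation with target data.** Let $u(h,g)$ count the indices with $g_i=*$ or $h(x_i)\neq g_i$. Our learner solves
$$(\hat h,\hat g)\in\operatorname*{argmin}_{h\in\mathcal H,\ g\text{ admissible}}\ u(h,g)+4L(h),\tag{4}$$
and outputs $\hat g$, with $*$ replaced by $1$. The minimum exists because the objective takes nonnegative integer values. Without the admissibility constraint, (4) would minimize a weighted sum of target abstentions and source errors, which fails in example (iii).

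**Theorem 9.** *Suppose that $D<\infty$ and $\kappa=\frac12\min\{m,n/\beta\}\ge1$. For all $\mathcal S$ and $\mathcal T$, this learner satisfies*
$$\mathbb E R_{\mathcal T}(f)\le\inf_{h\in\mathcal H}\big[2R_{\mathcal T}(h)+12\beta\,\mathrm e_{\mathcal S}(h)\big]+2\eta_\beta+\frac{2\Gamma+5}{\kappa}.$$
*The last term is at most $c\,(D+1)\big(\frac\beta n+\frac1m\big)\ln^2(6\kappa)$.*

*Proof.* Fix $h$, and suppose that $g^\circ$ is admissible. A mislabeled index is counted by $u(\hat h,\hat g)$, or is counted by $u(h,g^\circ)$, or satisfies $\hat h(x_i)=\hat g_i=y$ and $h(x_i)=g_i^\circ=-y$ for some $y$. By Lemma 8 and then (4), the number of errors is at most
$$u(\hat h,\hat g)+u(h,g^\circ)+4L(\hat h)+8L(h)+2\Gamma\ \le\ 2u(h,g^\circ)+12L(h)+2\Gamma .$$
We have $\mathbb E\,u(h,g^\circ)\le\kappa(R_{\mathcal T}(h)+\eta_\beta)$ and $\mathbb E L(h)=\kappa\beta\,\mathrm e_{\mathcal S}(h)$. Now apply (3). The failure of Lemma 7 costs $3/\kappa$, and fixing the sample sizes costs $2/\kappa$. ∎

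**Adaptation without target data.** For $n\ge4$, we run the same construction with $\mathcal S$ as both domains, ratio $1$ and $\kappa=n/4$. One part of the source data, stripped of its labels, serves as the target sample. We call this the *source split*. In it, $g^\circ$ is the true labeling.

**Theorem 10.** *Suppose that $D<\infty$, $n\ge4$ and $\nu\ge0$. There is a learner, using $\nu$ and the source sample only, such that for all $\mathcal S$, $\mathcal T$, $\beta\geq1$ and all $h\in\mathcal H$ with $\mathrm e_{\mathcal S}(h)\le\nu$,*
$$\mathbb E R_{\mathcal T}(f)\le R_{\mathcal T}(h)+\eta_\beta+c\,\beta\sqrt{\nu+\frac{(D+1)\ln^2n}{n}} .$$

*Proof.* Use the source split, and let $\ell=2\kappa\nu+\Lambda$. A *candidate* is a pair $(h',g)$ with $L(h')\le\ell$ and $g$ admissible. Its positive set is $\{i:h'(x_i)=g_i=1\}$, and its negative set is defined likewise. By Lemma 8, any positive set meets any negative set in at most $\Delta=6\ell+\Gamma$ indices.

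Let $s=\sqrt{N\Delta}$. As long as some positive set has more than $s$ unmarked indices, mark all its indices. There are at most $N/s$ rounds. Output $1$ on the marked indices and $-1$ on the others. For every candidate, at most $s$ indices of its positive set receive $-1$, and at most $\Delta N/s=s$ indices of its negative set receive $1$.

Since $\mathbb E\,2^{L(h)}\le e^{\kappa\nu}$, we have $\Pr(L(h)>\ell)\le1/\kappa$. So $(h,g^\circ)$ is a candidate with probability at least $1-2/\kappa$. The conversion (3) gives
$$\mathbb E\,\mathcal S\big(h(x)=y\ne f(x)\big)\le2\sqrt{\Delta/\kappa}+7/\kappa .$$
The result follows from $R_{\mathcal T}(f)\le R_{\mathcal T}(h)+\mathcal T(h(x)=y\neq f(x))$ and the definition of $\eta_\beta$. ∎

## 7. Optimality of the Guarantees

**The label complexity of every class.** The argument of Section 4 only shows that about $\sqrt D$ observations are needed, because collisions then become informative. When $\mathrm{opt}_\beta$ may be small but positive, a few heavy points can mask the collisions. We construct them by moment matching, a method from the estimation of distribution properties (Valiant & Valiant, 2011; Wu & Yang, 2016).

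**Theorem 11.** *Let $2\le D<\infty$, $\beta\ge20$, $C\ge12$ and $\epsilon\in(0,1]$. Let $n(\epsilon)$ be the least $n$ for which some learner, with any number of target points, satisfies $\mathbb E R_{\mathcal T}(f)\le C\,\mathrm{opt}_\beta+\epsilon/4$ whenever $\mathcal T\le\beta\mathcal S$. Suppose that $\epsilon=1$, or that some point is labeled $1$ by all hypotheses. Then*
$$\frac{c\,\beta D}{C\,\epsilon\,\ln^4D}\ \le\ n(\epsilon)\ \le\ \frac{c'\beta D}{\epsilon}\,\ln^2\frac{2D}\epsilon .$$
*The lower bound holds even if the target marginal is known.*

*Proof.* The upper bound follows from Theorem 9.

For the lower bound, let $k=D-1$ and let $x_0,\dots,x_k$ be shattered for both labels. If $\epsilon<1$, replace $x_0$ by the point labeled $1$ by all hypotheses. Set
$$J=\lceil\log_2(20k)\rceil,\quad\alpha=\frac1{80C},\quad\lambda_j=\frac{j^4}{2J^4}\ \ (1\le j\le J),\quad\lambda_0=\alpha\lambda_1 .$$

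*Matching moments.* Let $w_0=1$ and, for $1\le j\le J$,
$$w_j=-\frac{\lambda_0}{\lambda_j}\prod_{1\le i\le J,\ i\ne j}\frac{\lambda_0-\lambda_i}{\lambda_j-\lambda_i}.$$
Lagrange interpolation at $0,\lambda_1,\dots,\lambda_J$, evaluated at $\lambda_0$, gives
$$\sum_{j=0}^Jw_j\lambda_j^p=0\qquad(1\le p\le J).\tag{5}$$
Over the same range of $i$, we have
$$\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2\,(J!)^2}{(J-j)!\,(J+j)!}\le2,\qquad\prod_{i\ne j}\frac{i^2}{i^2+j^2}\le2^{1-j}.$$
As $|\lambda_0-\lambda_i|\le\lambda_i$, it follows that $|w_j|\lambda_j\le2^{2-j}\lambda_0$. Let $\pi_j=|w_j|/\sum_{i=0}^J|w_i|$. Then $\sum_{j\ge1}\pi_j\le4\alpha$ and $\sum_{j\ge0}\pi_j\lambda_j\le5\lambda_0$.

*The domains.* Draw $\sigma\in Y$ uniformly. For each $i=1,\dots,k$ independently, draw $j(i)\sim\pi$ and set $y_i=\sigma\,\mathrm{sign}(w_{j(i)})$. The target puts mass $\epsilon/k$ on each $(x_i,y_i)$ and $1-\epsilon$ on $(x_0,1)$. Let $n'=\beta\lambda_0k/(2\epsilon)$. Let $\xi$ be the measure with mass $\lambda_{j(i)}$ on each $(x_i,y_i)$ and $n'$ on $(x_0,1)$. The source is $\xi$, normalized.

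By $\sigma$-shattering, some hypothesis predicts $\sigma$ at the indices with $y_i=\sigma$ and tolerates all the source examples. (For $\epsilon=1$, we place $x_0$ in $K$ exactly when $\sigma=1$.) Hence $\mathbb E\,\mathrm{opt}_\beta\le4\alpha\epsilon$.

Suppose that a learner meets the guarantee with $n\le n'/100$, so that $n'\ge100$. We have $\mathcal T\le\beta\mathcal S$ whenever $\sum_i\lambda_{j(i)}\le n'$. This sum has mean at most $5\lambda_0k\le n'/2$, and variance at most $n'/4$ since each term is at most $\frac12$. So it exceeds $n'$ with probability at most $1/n'$.

Feed the learner from a randomly ordered Poisson process of intensity $\xi$. This process has fewer than $n$ examples with probability at most $4/n'$. For a uniform $i\in\{1,\dots,k\}$, the guarantee then yields
$$\Pr\big(f(x_i)\ne\sigma\big)\le\big(4C\alpha+\tfrac14\big)+4\alpha+5/n'\le0.4 .\tag{6}$$

*Indistinguishability.* The target marginal and the intensity at index $0$ are fixed. Given $\sigma$, the observations at the other indices are independent. At one index, the total variation between their laws under $\sigma=1$ and $\sigma=-1$ is
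$$\sum_{v\ge1}\Big|\sum_j\pi_j\,\mathrm{sign}(w_j)\,e^{-\lambda_j}\frac{\lambda_j^v}{v!}\Big|\le\sum_{p>J}\sum_{v=0}^p\frac{2^{-p}}{v!\,(p-v)!}=\sum_{p>J}\frac1{p!}\le2^{1-J}.$$
Here we expanded the exponential, and used (5) and $\lambda_j\le\frac12$. Over all indices, the total variation is at most $k2^{1-J}\le0.1$. Every guess of $\sigma$ therefore errs with probability at least $0.45$, which contradicts (6). Thus $n(\epsilon)>n'/100$. ∎

**The value of the target sample.** Consider the pairs with $\mathcal T\le\beta\mathcal S$ for which some $h\in\mathcal H$ has $R_{\mathcal T}(h)=0$ and $\mathrm e_{\mathcal S}(h)\le\nu$. Let $\mathcal M(\mathcal H)$ be the minimax expected target risk over these pairs, for given $n$ and $m$.

**Theorem 12.** *Let $D\ge1$ be an integer, $\beta\ge2$, $\nu\in[0,1]$, $n\ge1$ and $m\ge0$. Set*
$$\delta=\nu+\frac Dn,\qquad\Psi=\min\Big\{1,\ \beta\sqrt\delta,\ \beta\delta+\frac Dm\Big\},$$
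*with $D/0=\infty$. Every class of dimension at most $D$ has $\mathcal M(\mathcal H)\le c'\,\Psi\ln^2(n+2)$. One such class, depending only on $D$, has $\mathcal M(\mathcal H)\ge c\,\Psi$.*

*Proof.* The upper bound combines Theorems 9 and 10. When the sample-size condition of either theorem fails, the corresponding term of $\Psi$ is at least $\frac12$.

For the lower bound, let $X$ consist of a point $x_0$ and $D$ *sectors*, each made of infinitely many infinite *blocks*. Every hypothesis labels $x_0$ positively. In each sector separately, it predicts either $1$ on one whole block, or $-1$ on an arbitrary subset, and it abstains on the rest.

A $(+1)$-shattered family avoids $x_0$. If it had two entries in one sector, they would share a block, and predicting $1$ on one would forbid tolerating $-1$ on the other. So the dimension is at most $D$. It suffices to prove two lower bounds, since
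$$\Psi\le\min\{1,\beta\delta\}+\min\{1,\beta\sqrt\delta,D/m\}.$$
In both, the signs $\sigma_1,\dots,\sigma_D$ are independent and uniform, and all unassigned mass goes to $(x_0,1)$.

*First term.* Let $\epsilon=\frac14\min\{1,\beta\delta\}$, and pick a point $z_a$ in each sector $a$. Give $(z_a,\sigma_a)$ target mass $\epsilon/D$ and source mass $\epsilon/(\beta D)$.

If $\nu\ge D/n$, give the same source mass to $(z_a,-\sigma_a)$. The source loss is then $\epsilon/\beta\le\nu$, and the data are independent of the signs. If $\nu<D/n$, the source sample misses $z_a$ with probability at least $1-n\epsilon/(\beta D)\ge\frac12$. In both cases $\mathcal T\le\beta\mathcal S$, and the average risk is at least $\epsilon/4$.

*Second term.* Let
$$\epsilon=\tfrac18\min\{1,\beta\sqrt\delta,D/m\},\qquad r=\Big\lfloor\frac\beta{2\epsilon}\Big\rfloor\ge\frac\beta{4\epsilon},\qquad p=\frac\epsilon{\beta D}.$$
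In each sector, place a large cloud in each of $r$ blocks. The source spreads mass $p$ uniformly on each positive half, and $p/r$ on each negative half. The target in sector $a$ is as follows.

- If $\sigma_a=-1$, it spreads mass $\epsilon/D$ uniformly over the $r$ negative halves.
- If $\sigma_a=1$, it spreads mass $\epsilon/D$ uniformly over the positive half of one uniformly chosen block.

Then $\mathcal T\le\beta\mathcal S$; at $x_0$, this follows from $\epsilon r/\beta+1/\beta\le1$. Consider the hypothesis that predicts $-1$ on the negative halves in the first case, and $1$ on the chosen block in the second. It has no target loss, and its source loss is at most
$$Dp/r\le4\epsilon^2/\beta^2\le\delta/16 .$$
If $\nu\ge D/n$, this is at most $\nu$. Otherwise, we move the source mass of the negative half of each chosen block to $(x_0,1)$, so that the source loss vanishes. In a given sector, this move affects the source sample with probability at most $np/r\le n\delta/(16D)\le\frac18$.

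Condition on the test point falling in sector $a$, and on the choices made in the other sectors. The target sample visits sector $a$ with probability at most $m\epsilon/D\le\frac18$. Under both values of $\sigma_a$, the cloud of the test point is uniform among the $r$ clouds. The observed clouds and source labels can thus be coupled, under the two values, to agree with probability at least $\frac34$. Indices reveal nothing more as the clouds grow. So the conditional error is at least $\frac38-o(1)$, and the average risk is at least $\epsilon/4$ for large clouds. ∎

Without noise, reaching a small risk $\epsilon$ thus takes about $\beta^2D/\epsilon^2$ labels in the worst case when $m\ll D/\epsilon$. It takes about $\beta D/\epsilon$ labels once $m$ exceeds $D/\epsilon$ by logarithmic factors.

With noise, the gap does not close as $n$ grows. For $\nu=\beta^{-2}$, every source-only learner has worst-case risk at least an absolute constant, whereas target data bring it down to $O(1/\beta)$.

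## 8. Unknown Divergence, and Specialization to Majority Votes

**Adaptation without tuning.** The learner of Theorem 9 uses $\beta$. We call $\mathcal H$ *tuning-free* if there are a constant $C$ and one learner, not given $\beta$, such that for every $\beta\ge1$,
$$\limsup_{n,m\to\infty}\ \sup_{\mathcal T\le\beta\mathcal S}\big[\mathbb E R_{\mathcal T}(f)-C\,\mathrm{opt}_\beta\big]\le0 .$$
Let $D'$ be the supremum, over $y\in Y$, of the sizes of the $y$-shattered families on which some hypothesis is constantly $-y$. Clearly $D\le D'$. Example (iii) has $D=1$ and $D'=\infty$.

**Theorem 13.** *A class is tuning-free if and only if $D'<\infty$. In that case, for $n\ge4$, one learner using only the source sample satisfies, for all $\mathcal S$, $\mathcal T$, $\beta\ge1$ and $h\in\mathcal H$,*
$$\mathbb E R_{\mathcal T}(f)\le R_{\mathcal T}(h)+4\beta\,\mathrm e_{\mathcal S}(h)+\eta_\beta+c\,\beta\sqrt{\frac{(D'+1)\ln n}{n}} .$$

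*Proof.* Suppose that $D'=\infty$, and fix $b\ge2$. For given $n,m$, take as a cloud an arbitrarily large $y$-shattered family on which some hypothesis is constantly $-y$. Give source mass $1/b$ to the half of label $y$, and the remaining mass to the other half.

The target that is uniform on the first half has $\mathcal T\le b\mathcal S$ and $\mathrm{opt}_b=0$. The one that is uniform on the second half has $\mathcal T\le2\mathcal S$ and $\mathrm{opt}_2\le2/b$. They have opposite labels, so the two average risks sum to at least $1-o(1)$ as the cloud grows. A tuning-free learner would give $1\le2C/b$ for every $b$, which is impossible.

Suppose now that $D'<\infty$. Use the source split, and let $s=\sqrt{\Lambda(D'+1)N}$. For each $y$, build a set $U_y$, initially empty. As long as some hypothesis predicts $y$ on more than $s$ indices outside $U_y$, add all the indices where it predicts $y$. There are at most $N/s$ rounds, so $\mathrm{vc}_{-y}(U_y)\le D'N/s$.

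With probability at least $1-1/\kappa$, there is an admissible $g\in Y^N$; take any. Output $g$ on $U_1\cap U_{-1}$, the label $y$ on $U_y\setminus U_{-y}$, and anything elsewhere.

Consider the indices where $h$ predicts $y$ and the output is $-y$. At most $s$ of them lie outside $U_y$. The others lie in $U_{-y}$ and have $g_i=-y$. By (2), their number is at most
$$2L(h)+\Lambda(D'N/s+1)\le2L(h)+s+\Lambda .$$
Summing over $y$ and applying (3), we get
$$\mathbb E\,\mathcal S\big(h(x)=-f(x)\big)\le4\,\mathrm e_{\mathcal S}(h)+4\sqrt{\Lambda(D'+1)/\kappa}+(2\Lambda+5)/\kappa .$$
We conclude with $R_{\mathcal T}(f)\le R_{\mathcal T}(h)+\mathcal T(h(x)=-f(x))$. ∎

**Majority votes and linear classifiers.** Fix a prior $\pi$ over the voters and thresholds $0\le\theta<\gamma$. A posterior $\rho$ defines a hypothesis that predicts $\mathrm{sign}\,M_\rho(x)$ when $|M_\rho(x)|\ge\gamma$, abstains otherwise, and tolerates $(x,y)$ when $yM_\rho(x)\ge-\theta$. For these hypotheses, the source-only rate improves to $1/n$.

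**Corollary 14.** *For $n\ge4$, one learner using only the source sample satisfies, for all $\mathcal S$, $\mathcal T$, $\beta\geq1$ and $\rho$,*
$$\mathbb E R_{\mathcal T}(f)\le\mathcal T\big(|M_\rho(x)|<\gamma\big)+5\beta\,\mathcal S\big(yM_\rho(x)<-\theta\big)+\eta_\beta+c\,\beta\Big(1+\frac{\mathrm{KL}(\rho\|\pi)}{(\gamma-\theta)^2}\Big)\frac{\ln n}n .$$
*The same holds for linear classifiers in a Hilbert space, with $w\cdot x/\|x\|$ in place of $M_\rho(x)$ and $\|w\|^2$ in place of $\mathrm{KL}(\rho\|\pi)$.*

*Proof.* Suppose that the posteriors with $\mathrm{KL}(\rho\|\pi)\le B$ $y$-shatter $t$ points. For each $\sigma\in Y^t$, one of them has $yM_\rho(x_i)\ge\gamma$ where $\sigma_i=1$, and $yM_\rho(x_i)\le\theta$ elsewhere. Averaging over $\sigma$, then using the change of measure inequality and Hoeffding's lemma,
$$\frac{t(\gamma-\theta)}2\le\mathbb E_\sigma\sup_\rho\sum_i\sigma_i\,yM_\rho(x_i)\le\inf_{\lambda>0}\Big(\frac B\lambda+\frac{\lambda t}2\Big)=\sqrt{2Bt}.$$
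Hence $t\le8B/(\gamma-\theta)^2$. For linear classifiers with $\|w\|^2\le B$, the expected supremum is at most $\sqrt{Bt}$, so the same conclusion holds.

Let $\mathcal H_k$ be the class with $B=k(\gamma-\theta)^2/8$. In the source split, repeat the proof of Lemma 7 with $\mathcal H_k$ at level $k$. With probability at least $1-1/\kappa$, the true labeling $g$ satisfies
$$\#\{i:h(x_i)=y,\ g_i=-y\}\le2L(h)+\Lambda(k+1)$$
for all $k$, $y$ and $h\in\mathcal H_k$. Output any $g\in Y^N$ with this property. By (3), for $h\in\mathcal H_k$,
$$\mathbb E\,\mathcal S\big(h(x)=-f(x)\big)\le4\,\mathrm e_{\mathcal S}(h)+\big(2\Lambda(k+1)+5\big)/\kappa .$$
If $f(x)\ne y$, then $h(x)=*$, or $(x,y)\notin V_h$, or $h(x)=-f(x)$. It remains to apply the definition of $\eta_\beta$ to the union of the last two events. ∎

For $\gamma=\frac12$, the two probabilities in Corollary 14 are at most $\frac83\mathrm d_{\mathcal T}(\rho)$ and $4\,\mathrm e_{\mathcal S}(\rho)$. The best trade-off of Theorem 1 for $q=\infty$ is thus attained, up to constants and the complexity term, with no target sample and no knowledge of $\beta$. Unlike the joint error, the source term does not charge examples with $|M_\rho(x)|\le\theta$, whatever their labels.

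## 9. Conclusion

Under a bounded density ratio, one dimension decides which assumptions on the supports of two domains permit adaptation, and how many source labels they require. Learning all of them takes more than minimizing an empirical trade-off: Our learner also rules out the target labelings that the source sample refutes. Unlabeled target data do not change what is learnable without noise, but they can save a quadratic factor in labels, and under noise they can be irreplaceable.

Several questions remain. Our bounds match up to logarithmic factors, and we have not optimized the constants in front of $\mathrm{opt}_\beta$. The learners are not claimed to be computationally efficient. Finally, assumptions on the weights of the domains, such as a parametric density ratio, lie outside the present characterization.

## References

Alon, N., Hanneke, S., Holzman, R., and Moran, S. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

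Ardeshir, N., Deng, S., Hsu, D., and Liu, J. Group-realizable multi-group learning by minimizing empirical risk. In *ALT*, 2026. arXiv:2601.16922.

Balcan, M.-F. and Blum, A. A discriminative model for semi-supervised learning. *J. ACM*, 57(3), 2010.

Ben-David, S. and Urner, R. On the hardness of domain adaptation and the utility of unlabeled target samples. In *ALT*, 2012.

Ben-David, S., Blitzer, J., Crammer, K., Kulesza, A., Pereira, F., and Vaughan, J. W. A theory of learning from different domains. *Mach. Learn.*, 79:151–175, 2010.

Ben-David, S., Shalev-Shwartz, S., and Urner, R. Domain adaptation – can quantity compensate for quality? In *ISAIM*, 2012.

Dong, Z., Liu, Z., and Mao, Y. On the hardness of unsupervised domain adaptation: Optimal learners and information-theoretic perspective. arXiv:2507.06552, 2025.

Freund, Y., Schapire, R., Singer, Y., and Warmuth, M. Using and combining predictors that specialize. In *STOC*, 1997.

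Germain, P., Habrard, A., Laviolette, F., and Morvant, E. A new PAC-Bayesian perspective on domain adaptation. In *ICML*, 2016. arXiv:1506.04573.

Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. When can unlabeled data improve the learning rate? In *COLT*, 2019.

Hanneke, S. and Kpotufe, S. On the value of target data in transfer learning. In *NeurIPS*, 2019.

Hu, L. and Peale, C. Comparative learning: A sample complexity theory for two hypothesis classes. In *ITCS*, 2023. arXiv:2211.09101.

Mansour, Y., Mohri, M., and Rostamizadeh, A. Domain adaptation: Learning bounds and algorithms. In *COLT*, 2009.

Pajor, A. *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

Redko, I., Morvant, E., Habrard, A., Sebban, M., and Bennani, Y. A survey on domain adaptation theory: Learning bounds and theoretical guarantees. arXiv:2004.11829, 2020.

Tosh, C. and Hsu, D. Simple and near-optimal algorithms for hidden stratification and multi-group learning. In *ICML*, 2022.

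Valiant, G. and Valiant, P. The power of linear estimators. In *FOCS*, 2011.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 62(6), 2016.
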